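# Active Heteroscedastic Regression by Gaussian Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner receives many unlabeled Gaussian instances in $\mathbb R^d$ and may ask for $n$ labels, whose noise level is an unknown linear function $\langle f^*,x\rangle$ of the instance. The main theorem of Chaudhuri, Jain and Natarajan (2017) gives a two-stage algorithm with squared error $O(\|f^*\|^2(1/n+d^2/n^2))$. We give a short, self-contained proof of this rate for the same algorithm and parameters. One comparison, between a least squares error and an independent spherical Gaussian, handles both stages. As printed, with confidence $1-n^{-c}$, the theorem is false for some $n$ and $d$. We prove a bound with explicit dependence on the confidence, and show that each departure from the printed statement is necessary.

## 1. Introduction

A learner who pays for labels would like to spend its budget where the labels are reliable. In heteroscedastic regression the noise varies with the instance, so the learner can first locate the quiet instances and then query only those.

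Active linear regression was studied by Sabato and Munos (2014) for misspecified models and by Chaudhuri et al. (2015) for well-specified ones. Chaudhuri, Jain and Natarajan (2017), henceforth CJN, considered noise with standard deviation $|\langle f^*,x\rangle|$. Their algorithm estimates the direction of $f^*$ spectrally, then runs least squares on a thin slab orthogonal to the estimate. Their Theorem 4 states that, for some $C>0$ and $c>1$,

$$\|\hat\beta-\beta^*\|^2\le C\|f^*\|^2\Big(\frac1n+\frac{d^2}{n^2}\Big)\quad\text{with probability at least }1-n^{-c}.\tag{1}$$

The proof passes through their Lemmas 2–6, and inherits the hypothesis $n=\Omega(d\log^3d)$ from Lemma 4. It locates the bottom eigenvector of the ill-conditioned slab design and treats the other eigenvalues separately. It also leaves gaps. For example, the pilot estimate is treated as independent of the sample that produced it, and the final error is bounded only in expectation over the labels.

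We know of no other proof. The closest later work is by Baby et al. (2023), who reach the same rate up to polylogarithmic factors with a different algorithm, which is passive and iterative. They also analyze the spectral step, but they lose polylogarithmic factors there and run it on a separate sample.

Our proof rests on one observation: for a well-conditioned design, the least squares error is no larger, in any seminorm, than a spherical Gaussian *independent of the design*. In the first stage this removes the dependence between the pilot estimate and the sample. In the second stage it applies again once the slab is stretched to unit width, so no spectral analysis of the slab design is needed. The only outside tools are scalar tail bounds and a net of the sphere.

The complete proof is in Appendices A and B. Appendix C, which the proof does not use, shows where (1) fails. Table 1 summarizes the results.

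| Range of $n$ | Statement (1) | Result |
|---|---|---|
| $d\ll n\ll d\ln^2n$ | False | The error is $\gtrsim \Vert f^*\Vert^2d/n$ with constant probability. |
| $C_0d\ln^2n\le n\lesssim d^2/\ln n$ | True | It holds with $c=2$. |
| $n\gg d^2/\ln n$ | False | The rate holds at any fixed confidence. At confidence $1-n^{-2}$, the term $\frac1n$ becomes $\frac{\ln n}{n}+\frac{\ln^2n}{nd}$. |

*Table 1.* Consequences of Theorems 1 and 2.

The individual devices are classical. The comparison is a weak form of the inequality of Anderson (1955), applied to the sandwich covariance (White, 1980). Rescaling the design is standard for least squares (e.g., Oliveira, 2016). Splitting instances along and across the signal, and truncating weights before a net argument, are familiar from phase retrieval (Netrapalli et al., 2013; Candès et al., 2015). Our eigenvector bound is a one-vector case of Davis and Kahan (1970).

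## 2. Problem Setup and Preliminaries

The pool $\mathcal U$ consists of $m$ independent instances from $\mathcal N(0,I_d)$. A query at $x_i$ returns

$$y_i=\langle\beta^*,x_i\rangle+g_i\langle f^*,x_i\rangle,$$

where the $g_i$ are independent standard Gaussians, independent of the pool. Both $\beta^*$ and $f^*$ are unknown. The label budget is $n=2k$.

> **Algorithm 1** (Algorithm 4 of CJN, with the parameters of their Theorem 4)
>
> **Input:** a pool of size $m\ge n^2$, budget $n=2k$, tolerance $\tau=2\sqrt{d/n}$.
>
> 1. Query $k$ random instances, and compute their ordinary least squares (OLS) estimate $\hat\beta_0$.
> 2. On the same instances, form $\hat S=\frac1k\sum_i(y_i-\langle x_i,\hat\beta_0\rangle)^2x_ix_i^T$. Let $u$ be a top unit eigenvector.
> 3. Query $k$ new instances satisfying $|\langle x,u\rangle|\le\tau$.
>
> **Output:** the OLS estimate $\hat\beta$ on the instances of Step 3.

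**Remark 1.** CJN do not specify which eligible instances Step 3 takes. We take the first $k$ in the pool; a uniformly random choice has the same law. If fewer than $k$ exist, we count the error as infinite.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $\ell_p$ norm. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ stand for or hide absolute constants. A random vector $w$ is *regular* if

$$\mathbb E\,ww^T=I\quad\text{and}\quad(\mathbb E|\langle w,v\rangle|^p)^{1/p}\le4\sqrt p\quad\text{for all unit }v\text{ and }p\ge1.$$

A standard Gaussian vector is regular. We write $\gamma$ for a $\mathcal N(0,I_d)$ vector independent of everything else.

Unless stated otherwise, we assume

$$n\ge C_0\,d\ln^2n,\qquad 1\le s\le3\ln n,\tag{2}$$

where $C_0$ is a large absolute constant and $s$ is a confidence parameter. Taking $C_0$ large makes $n$ large and $(d+\ln n)\ln^2n/n$ as small as we wish. Put $\rho=\sqrt{(d+s)/n}$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(e^{-s})$. By (2), failure probability $O(n^{-3})$ qualifies.

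## 3. Basic Idea: Comparison with an Independent Gaussian

Given the design, the OLS error is Gaussian. If its covariance is at most $\sigma^2I$, we can add independent noise to make the covariance exactly $\sigma^2I$. The law of the sum no longer depends on the design. This gives the following lemma, proved in Appendix B.1.

**Lemma 1** (Gaussian Comparison). *Let $w_1,\dots,w_k$ be i.i.d. regular vectors with labels $y_i=\langle\theta,w_i\rangle+g_i\langle h,w_i\rangle$, and let $\hat\theta$ be the OLS estimate. Let $N$ be a seminorm on $\mathbb R^d$, which may depend on $w_1,\dots,w_k$. Then for every $t>0$,*

$$\mathbb P\big(N(\hat\theta-\theta)>t\big)\le2\,\mathbb P\Big(\frac{C\|h\|}{\sqrt n}N(\gamma)>t\Big)+O(n^{-3}).$$

The lemma explains the rate in (1). Suppose $\|f^*\|=1$ and $u$ is within angle $O(\tau)$ of $\pm f^*$. Stretching the slab by about $1/\tau$ along $u$ makes its instances regular, and turns $f^*$ into a vector $h$ of length $O(\tau)$. Each coordinate of the error then has variance $O(\tau^2/n)$. Returning to the original coordinates multiplies just one of these variances by about $\tau^{-2}$. The total is $O(1/n+d\tau^2/n)=O(1/n+d^2/n^2)$.

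## 4. Estimating Noise: Guarantees

The first stage supplies the required angle, with no logarithmic loss and no sample splitting.

**Lemma 2** (Noise Direction). *Suppose $\|f^*\|=1$, and let $\Delta=\sqrt{1-\langle u,f^*\rangle^2}$. Then $\Delta\lesssim\rho$ w.h.p.*

The proof (Appendix B.2) uses Lemma 1 to show that the pilot's prediction errors are spread evenly over the sample. The residuals in $\hat S$ can then be replaced by the true noise. The two lemmas give the main result (Appendix B.3).

**Theorem 1** (Active Regression with Estimated Noise). *Under (2), with probability at least $1-Ce^{-s}$, the output of Algorithm 1 satisfies*

$$\|\hat\beta-\beta^*\|^2\le C\|f^*\|^2\Big(\frac sn+\frac{s^2}{nd}+\frac{d^2}{n^2}\Big).$$

**Remark 2.** Constant $s$ gives the rate $\|f^*\|^2(1/n+d^2/n^2)$ at any fixed confidence. The choice $s=3\ln n$ gives confidence $1-n^{-2}$. If $d^2\gtrsim n\ln n$, the last term then dominates, and we obtain (1) exactly as printed, with $c=2$.

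**Remark 3.** Up to the constant, the sample size condition in (2) is $n\gtrsim d\ln^2(2d)$. This is weaker than the condition $n=\Omega(d\log^3d)$ used in CJN's proof.

Theorem 1 differs from (1) in its two terms involving $s$ and in its explicit sample size condition. All three are forced by the algorithm (Appendix C).

**Theorem 2** (Lower Bounds). *Let $\|f^*\|=1$, and let $E=\|\hat\beta-\beta^*\|^2$ be the error of Algorithm 1.*

1. *For all $n\ge2d$ and $t>0$, $\mathbb P(E\ge2t/n)\ge e^{-t}/4$.*
2. *Under (2), if $2\le d\le s$, then $E\gtrsim s^2/(nd)$ with probability $\gtrsim e^{-s}$.*
3. *If, instead of (2), $n/d\to\infty$ and $n/(d\ln^2n)\to0$, then eventually $E\gtrsim d/n$ with probability $\gtrsim1$.*

**Remark 4.** Take $t=C(1+d^2/n)$ in part 1. When $d^2=o(n\ln n)$, the inequality in (1) fails with probability $n^{-o(1)}$. No choice of constants makes (1) true in that range.

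## 5. Conclusions and Future Work

After rescaling, the two regressions in the CJN algorithm are the same well-conditioned problem, and one Gaussian comparison analyzes both. Lemma 1 does not need Gaussian instances. The other steps use the independence of their orthogonal components, and it would be interesting to remove that requirement.

## A. Technical Lemmas

We use four textbook facts. Here $\bar Y$ is the average of $k$ i.i.d. copies of $Y$.

* **(F1)** If $\mathbb EY^{16}\lesssim1$, then $|\bar Y-\mathbb EY|\le n^{-1/4}$ with probability $1-O(n^{-4})$. This is Markov's inequality with $\mathbb E(\bar Y-\mathbb EY)^{16}\lesssim k^{-8}$.
* **(F2)** $\mathbb P(\chi_j^2>4(j+t))\le e^{-t}$, since $\mathbb Ee^{\chi_j^2/4}=2^{j/2}$.
* **(F3)** (Bernstein; Boucheron et al., 2013, Corollary 2.11.) If $\mathbb E|Y|^p\le\frac{p!}2\sigma^2L^{p-2}$ for all integers $p\ge2$, then $\mathbb P(|\bar Y-\mathbb EY|>t)\le2\exp\big(-\frac{kt^2}{2(\sigma^2+Lt)}\big)$.
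* **(F4)** (Vershynin, 2012, Lemmas 5.2 and 5.4.) There is a set $T$ of at most $9^d$ unit vectors such that $\|A\|\le2\max_{v\in T}|v^TAv|$ for every symmetric $d\times d$ matrix $A$.

The only matrix estimate we need has constant accuracy.

**Lemma 3.** *Let $(\xi_i,w_i)$, $i\le k$, be i.i.d. copies of $(\xi,w)$, where $w$ is regular and $(\mathbb E|\xi|^p)^{1/p}\le4p$ for all $p\ge1$. The scalar $\xi$ may depend on $w$. Fix $\varepsilon\in(0,1)$. If $C_0$ is large enough in terms of $\varepsilon$, then with probability $1-O(n^{-3})$,*

$$\Big\|\frac1k\sum_i\xi_i^2w_iw_i^T-\mathbb E\,\xi^2ww^T\Big\|\le\varepsilon.$$

*Proof.* Let $M=(16e\ln n)^2$. Markov's inequality with $p=4\ln n$ gives $\mathbb P(\xi^2>M)\le n^{-4}$. So every $\xi_i^2$ is at most $M$, except with probability at most $n^{-3}$.

Fix $v\in T$ and let $Y=\xi^2\mathbf 1\{\xi^2\le M\}\langle w,v\rangle^2$. By Cauchy–Schwarz, the truncation changes the mean by $O(n^{-2})\le\varepsilon/6$, and for $p\ge2$,

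$$\mathbb EY^p\le M^{p-2}(\mathbb E\xi^8)^{1/2}\big(\mathbb E\langle w,v\rangle^{4p}\big)^{1/2}\le C\,p!\,(CM)^{p-2}.$$

By (F3), $|\bar Y-\mathbb EY|\le\varepsilon/3$ for all $v\in T$, except with probability $2\cdot9^d\exp(-k\varepsilon^2/(CM))$. This is at most $n^{-3}$ by (2). Now apply (F4). ∎

## B. Proofs

Scaling $f^*$ scales $\hat\beta-\beta^*$ and leaves $u$ unchanged, and for $f^*=0$ OLS is exact. So we assume $\|f^*\|=1$ and write $f=f^*$. In this appendix Lemma 3 is used with $\varepsilon=1/4$.

### B.1. Proof of Lemma 1

We may assume $h\ne0$. Given the $w_i$, the error $\delta=\hat\theta-\theta$ has law $\mathcal N(0,V)$, where

$$V=\frac1kA^{-1}BA^{-1},\qquad A=\frac1k\sum_iw_iw_i^T,\qquad B=\frac1k\sum_i\langle h,w_i\rangle^2w_iw_i^T.\tag{3}$$

Regularity and Cauchy–Schwarz give $\|\mathbb EB\|\lesssim\|h\|^2$. Apply Lemma 3 with $\xi=1$ and with $\xi=\langle h,w\rangle/\|h\|$. With probability $1-O(n^{-3})$ we have $A\succeq\frac34I$ and $\|B\|\lesssim\|h\|^2$. Then $V\preceq\sigma^2I$ with $\sigma=C\|h\|/\sqrt n$.

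Fix such $w_i$, and draw $\delta'\sim\mathcal N(0,\sigma^2I-V)$ independently of $\delta$. Both $\delta+\delta'$ and $\delta-\delta'$ have the law of $\sigma\gamma$. If $N(\delta)>t$, the triangle inequality forces $N(\delta+\delta')>t$ or $N(\delta-\delta')>t$. Take a union bound and average over the $w_i$. ∎

### B.2. Proof of Lemma 2

Let $X$ have the first-stage instances as rows. Define

$$a_i=\langle f,x_i\rangle,\qquad\eta_i=g_ia_i,\qquad q=X(\hat\beta_0-\beta^*),\qquad S=\frac1k\sum_i\eta_i^2x_ix_i^T.$$

The residuals are $\eta_i-q_i$, so

$$\hat S=S+\frac1k\sum_ie_ix_ix_i^T,\qquad e_i=q_i(q_i-2\eta_i).$$

Let $P=I-ff^T$, so that $\Delta=\|Pu\|$. Each of the finitely many estimates below holds w.h.p.

**1. The prediction errors are spread out.** Apply Lemma 1 with $w_i=x_i$, $h=f$ and

$$N(v)=k^{-1/4}\|Xv\|_4+(\ln n)^{-1/2}\|Xv\|_\infty.$$

Since $\gamma$ is independent of $X$, the vector $G=X\gamma/\|\gamma\|$ is standard Gaussian in $\mathbb R^k$. By (F1), $\|G\|_4^4\lesssim k$. By (F2), $\|G\|_\infty^2\lesssim\ln n$ and $\|\gamma\|^2\lesssim d+s$. Hence $N(\gamma)\lesssim\sqrt{d+s}$, and Lemma 1 gives

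$$\|q\|_4\lesssim k^{1/4}\rho,\qquad\|q\|_\infty\le C\rho\sqrt{\ln n}\le\tfrac1{24}.\tag{4}$$

The last inequality uses (2). In particular, $|e_i|\le|q_i|(2+\eta_i^2)$.

**2. There is a spectral gap.** We have $\mathbb ES=I+2ff^T$. Lemma 3, with $\xi_i=1$ and with $\xi_i=\eta_i$, gives

$$\|X^TX/k-I\|\le\tfrac14,\qquad\|S-I-2ff^T\|\le\tfrac14.$$

The bound on $e_i$ gives $\|\hat S-S\|\le\|q\|_\infty\|2X^TX/k+S\|\le\frac14$. Thus $\|\hat S-I-2ff^T\|\le\frac12$. So the top eigenvalue $\lambda$ of $\hat S$ is at least $\frac52$, while $\|P\hat SP\|\le\frac32$. Projecting $\hat Su=\lambda u$ gives

$$(\lambda I-P\hat SP)Pu=\langle u,f\rangle P\hat Sf,\qquad\text{and hence}\qquad\Delta\le\|P\hat Sf\|.$$

**3. The vector $P\hat Sf$ is small.** The vectors $Px_i$ are independent of all the $(a_j,g_j)$. Given the latter, $PSf=\frac1k\sum_i\eta_i^2a_iPx_i$ is a centered Gaussian with covariance $\big(k^{-2}\sum_i\eta_i^4a_i^2\big)P$. So $\|PSf\|\lesssim\rho$ by (F1) and (F2).

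For the remainder, use $\|X\|\lesssim\sqrt k$, Cauchy–Schwarz, (4) and (F1):

$$\|(\hat S-S)f\|\le\frac{\|X\|}k\Big(\sum_ie_i^2a_i^2\Big)^{1/2}\lesssim\frac{\|q\|_4}{\sqrt k}\Big(\sum_ia_i^4(2+\eta_i^2)^4\Big)^{1/4}\lesssim\rho.$$

Adding the two bounds gives $\Delta\lesssim\rho$. ∎

### B.3. Proof of Theorem 1

Condition on a first stage for which $\Delta\lesssim\rho$, as Lemma 2 allows.

**1. The pool suffices.** At least $n^2/2$ instances remain. Since $\tau\le1$, each is eligible independently with probability at least $\tau/3$. The expected number of eligible instances is at least $n^{3/2}/3\ge2k$. By Chernoff's bound, fewer than $k$ exist with probability at most $e^{-n/8}$.

We may therefore analyze an infinite pool. The queried instances are then i.i.d. copies of $x=\alpha u+z$. Here $\alpha$ is a standard Gaussian conditioned on $|\alpha|\le\tau$, and $z\sim\mathcal N(0,Q)$ is independent of $\alpha$, with $Q=I-uu^T$.

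**2. Stretch the slab.** Let $\nu^2=\mathbb E\alpha^2$. The density of $\alpha$ is at least $e^{-1/2}/(2\tau)$ on $[-\tau,\tau]$, so $\tau/3\le\nu\le\tau$. Put

$$D=\nu uu^T+Q,\qquad w=D^{-1}x=(\alpha/\nu)u+z.$$

The vector $w$ is regular, because $\alpha/\nu$ is centered, has variance one and is bounded by 3. The labels have the form required by Lemma 1, with $\theta=D\beta^*$ and $h=Df$. The OLS estimate in these coordinates is $\hat\theta=D\hat\beta$. Moreover,

$$\|h\|^2=\nu^2\langle u,f\rangle^2+\Delta^2\lesssim\rho^2.\tag{5}$$

**3. Compare.** Take $N(v)=\|D^{-1}v\|$, so that $N(\hat\theta-\theta)=\|\hat\beta-\beta^*\|$. By (F2), w.h.p.

$$N(\gamma)^2=\frac{\langle\gamma,u\rangle^2}{\nu^2}+\|Q\gamma\|^2\lesssim\frac s{\tau^2}+d.$$

Lemma 1 and (5) now give, w.h.p.,

$$\|\hat\beta-\beta^*\|^2\lesssim\frac{d+s}{n^2}\Big(\frac{sn}d+d\Big)\lesssim\frac sn+\frac{s^2}{nd}+\frac{d^2}{n^2}.\qquad∎$$

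## C. Lower Bounds

We prove Theorem 2, keeping the notation of Appendix B. By Remark 1 we may take the pool infinite. For a standard Gaussian $g$, integrating the density over $\sqrt t\le|g|\le\sqrt t+1$ gives

$$\mathbb P(g^2\ge t)\ge e^{-t}/4.\tag{6}$$

**Part 1.** Condition on the second-stage design $X_2$, with rows $x_i$, and let $\ell=X_2(X_2^TX_2)^{-1}f$. Then

$$\langle\hat\beta-\beta^*,f\rangle=\sum_i\ell_i\langle x_i,f\rangle g_i.$$

The coefficients sum to $\ell^TX_2f=1$, so their squares sum to at least $1/k$. Apply (6).

**Part 2.** The estimates of B.2, taken at confidence parameter $3\ln n$, hold with probability $1-O(n^{-3})$. Since $d\le3\ln n$, they give $\|\hat\beta_0-\beta^*\|\lesssim\|q\|_\infty\lesssim(\ln n)/\sqrt n$. Fix a unit $v\perp f$ and put $b_i=a_i\langle x_i,v\rangle$. Then

$$v^T(\hat S-S)f=\frac1k\sum_iq_i^2b_i-2\Big\langle\hat\beta_0-\beta^*,\ \frac1k\sum_i\eta_ib_ix_i\Big\rangle.$$

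Apply (F1) to $|b_i|$ and to each coordinate of the centered vectors $\eta_ib_ix_i$. The right side is $o(n^{-1/2})$ with probability $1-O(n^{-3})$.

As in B.2, $v^TSf$ is conditionally a centered Gaussian, and its variance is $\gtrsim1/n$ by (F1). By (6), $\|P\hat Sf\|^2\gtrsim s/n$ with probability $\gtrsim e^{-s/3}$. Writing $f=\langle f,u\rangle u+Qf$ shows that $\|P\hat Sf\|\le2\|\hat S\|\Delta\le7\Delta$. So, with probability $\gtrsim e^{-s/3}$, we have $\|h\|^2\ge\Delta^2\gtrsim s/n$.

Condition on such a first stage. For every unit $v'$, the variable $\langle w,v'\rangle$ has density $O(1)$, so its absolute value exceeds a positive constant with probability at least $3/4$. Hence $\mathbb E\langle w,h\rangle^2\langle w,v'\rangle^2\gtrsim\|h\|^2$. By Lemma 3 with a small constant $\varepsilon$, the matrix $V$ in (3) has least eigenvalue $\gtrsim\|h\|^2/n$ with probability at least $1/2$.

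On that event, $\langle\hat\beta-\beta^*,u\rangle$ is conditionally a centered Gaussian with variance $\gtrsim\|h\|^2/(n\nu^2)\gtrsim s/(nd)$. Apply (6) again with $t=s/3$.

**Part 3.** The following hold with probability $1-o(1)$:

* Both $X^TX/k$ and the second-stage matrix $A$ in (3) are within $1/4$ of $I$. Use the proof of Lemma 3 with $\xi=M=1$.
* All first-stage $\|x_i\|^2$ and second-stage $\|w_i\|^2$ lie in $[d/2,2d]$. Use (F3) on the Gaussian coordinates, and $d\gg\ln n$.
* The largest $|\eta_i|$, at index $j$ say, is at least $(\ln n)/3$. By (6), each index achieves this independently with probability at least $n^{-2/3}/16$.

The residual vector is $r=R\eta$, where $R=I-X(X^TX)^{-1}X^T$. On the events above, $R_{jj}\ge1-O(d/n)\ge1/2$. Given $X$ and all the $|g_i|$, the signs of the $\eta_i$ are independent and uniform. So $|r_j|\ge|\eta_j|/2$ with probability at least $1/2-o(1)$, and in that case

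$$\lambda\ge r_j^2\|x_j\|^2/k\gtrsim d\ln^2n/n\to\infty.$$

On the other hand, $\lambda\langle u,f\rangle^2\le f^T\hat Sf$. Since $R$ is an orthogonal projection,

$$\mathbb E\,f^T\hat Sf=\frac1k\,\mathbb E\sum_{i,l}R_{il}^2a_i^2a_l^2\le\frac1k\,\mathbb E\sum_ia_i^4=3.$$

By Markov's inequality, $\|h\|^2\ge\Delta^2\ge1/2$ with probability at least $1/2-o(1)$. On this event, up to a further probability $o(1)$, (3) and (F1) give

$$\operatorname{tr}V\gtrsim\frac1{k^2}\sum_i\langle h,w_i\rangle^2\|w_i\|^2\gtrsim\frac dn.$$

Finally, $E\ge\|\hat\theta-\theta\|^2$ because $\|D\|\le1$. Given the design, $\|\hat\theta-\theta\|^2$ has mean $\operatorname{tr}V$ and second moment at most $3(\operatorname{tr}V)^2$. By the Paley–Zygmund inequality, it exceeds $\frac12\operatorname{tr}V$ with probability at least $1/12$. ∎
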